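# The Smallest Positive Dual Values of the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

We ask how small the dual value of an item can be without being zero. We consider the vertices of the dual of the complete Gilmore–Gomory relaxation of the cutting stock problem, with roll size $C$ and patterns not limited by the demands. The answer changes abruptly at one third of the roll. An item of size at least $\lfloor C/3\rfloor$ has value $0$ or at least $1/6$. This bound rises to $2/9$ at $\lfloor 2C/5\rfloor$ and to $1/4$ at $\lfloor 5C/12\rfloor$, and it is attained for all but at most six sizes in $[\lfloor C/3\rfloor,C/2)$. For a size $2\le i<C/3$, the smallest positive value is $2^{-\Theta(C-3i)}$. The three constants give dual cuts that are safe for every instance once an explicit lower bound has been recorded. We also determine the closure of the set of all pairs (relative size, dual value) for items shorter than half a roll.

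*Key words:* cutting stock; column generation; dual cuts; dual-feasible functions; knapsack facets

---

## 1. Introduction

In the cutting stock problem (CSP), items of given sizes and demands must be cut from as few rolls of size $C$ as possible. The linear relaxation of Gilmore and Gomory (1961) gives a strong lower bound. It is usually solved by column generation, which may be slowed down by unstable dual variables.

One remedy is to restrict the dual space in advance. Valério de Carvalho (2005) introduced *dual cuts* for this purpose. The approach was developed by Ben Amor et al. (2006) and Gschwind and Irnich (2016), and recently combined with learning by You et al. (2026). For a single variable, the standard bounds are those of Caprara et al. (2005). They give only the trivial lower bound $0$ for an item shorter than half a roll.

Clautiaux et al. (2011) proposed cuts of another kind. They record the value of a known dual solution, and then discard it together with some of its convex combinations with other solutions. They treat two solutions, $\pi^0$ and $\pi^1$, in detail. Their general method (Algorithm 1 of their paper) branches on $\pi_i=0$ or $\pi_i>0$. Since a linear program cannot contain a strict inequality, this raises a question: *what is the largest number $\mu(C,i)$ such that every extreme dual solution satisfies $\pi_i=0$ or $\pi_i\ge\mu(C,i)$?*

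We show that

$$
\mu(C,i)=\begin{cases}
2^{-\Theta(C-3i)} & \text{if } 2\le i<C/3,\\
1/6 & \text{if } \lfloor C/3\rfloor\le i<2C/5-2,\\
2/9 & \text{if } \lfloor 2C/5\rfloor\le i<5C/12-2,\\
1/4 & \text{if } \lfloor 5C/12\rfloor\le i<C/2-2,
\end{cases}
$$

with absolute constants in the exponent. The last three values do not depend on the roll size, and they remain lower bounds however many small items are present. The only extreme solutions that fall below them belong to an explicit family running from $\pi^1$ to $\pi^0$. This whole family can therefore be cut off by simple bounds in one linear program, whereas Clautiaux et al. (2011) use three programs for $\pi^1$ alone.

Extreme dual solutions have also been studied as facets of the master knapsack polytope (Aráoz et al., 2003; Shim et al., 2017) and, in a continuous setting, as extreme dual-feasible functions (Rietz et al., 2012; Köppe and Wang, 2017). These works construct families, measure their strength, or test extremality. For the related group problem, Köppe and Zhou (2017) examine the size of the denominators. To our knowledge, no positive bound on $\mu(C,i)$ independent of $C$ was known in this range of sizes, nor was the transition at $C/3$.

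Section 2 collects the definitions and standard tools. Section 3 derives the cuts and shows that their constants are best possible. Section 4 treats the items shorter than $C/3$. Section 5 determines all the limit values.

## 2. Definitions and previous results

Throughout, $C\ge3$ and all sizes are integers. A *list* is a finite multiset of sizes. We write $|L|$ for the total size of a list $L$, and $\pi(L)=\sum_{s\in L}\pi_s$ for its value under a vector $\pi$.

### 2.1. The dual of the model of Gilmore and Gomory

An instance has a set of sizes $I\subseteq\{1,\dots,C\}$ and demands $b_i\ge0$. A *pattern* is a list with $|L|\le C$. The dual problem maximizes $v(\pi)=\sum_{i\in I}b_i\pi_i$ over

$$
D(C,I)=\{\pi\in\mathbb R^I_+:\ \pi(L)\le1\text{ for every pattern }L\text{ over }I\}.
$$

Its optimum is denoted by $z_{LP}$. A pattern of value $1$ is *tight*. Every facet $\sum_i\pi_ia_i\le1$ of the integer knapsack polytope with weights $I$ gives a vertex of $D(C,I)$, so our lower bounds also apply to the nonzero coefficients of these facets.

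### 2.2. Maximal and extreme solutions

The *maximal* dual solutions (see Carlier and Néron, 2007) form the polytope $M_C$ of vectors $(\pi_0,\dots,\pi_C)$ such that

$$
\pi_0=0,\qquad \pi_1\ge0,\qquad \pi_k+\pi_{C-k}=1\quad(0\le k\le C),\tag{1}
$$

$$
\pi_x+\pi_y+\pi_z\le1\qquad(x,y,z\ge0,\ x+y+z=C).\tag{2}
$$

Given the symmetry in (1), condition (2) says that $\pi$ is superadditive. Hence $\pi$ is nondecreasing, and $\pi(L)\le\pi_w$ whenever $|L|\le w$. A triple with equality in (2) is *tight*.

A vertex of $M_C$ is an *extreme solution*. It is the only real solution of the constraints (1)–(2) that it satisfies with equality. Since $M_C$ is a face of $D(C,\{1,\dots,C\})$, it is also a vertex of that polytope. An example is the linear solution $\pi_k=k/C$, which is the only maximizer of $\pi_1$.

We use a standard symmetrization (see Clautiaux et al., 2010). For $\sigma\in D(C,I)$, let $\Phi(w)$ be the largest value $\sigma(L)$ of a list over $I$ with $|L|\le w$. A list attaining it is *optimal at $w$*. The *completion* of $\sigma$ is

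$$
\bar\sigma_w=\begin{cases}\Phi(w)&\text{if }w<C/2,\\ 1/2&\text{if }w=C/2,\\ 1-\Phi(C-w)&\text{if }w>C/2.\end{cases}
$$

**Lemma 1.** *Let $\sigma\in D(C,I)$.*

*(a) We have $\bar\sigma\in M_C$, and $\bar\sigma\ge\sigma$ on $I$.*

*(b) If $\sigma$ is a vertex of $D(C,I)$, some extreme solution agrees with $\sigma$ wherever $\sigma$ is positive.*

*(c) Consider the equations $\psi(L)=1$ for the tight patterns of $\sigma$, and $\psi(L)=\psi(L')$ for lists that are optimal at a common $w<C/2$. If $\sigma$ is their only solution in $\mathbb R^I$, then $\bar\sigma$ is extreme.*

*Proof.* (a) The function $\Phi$ is superadditive and $\Phi(C)\le1$. Thus $\bar\sigma\ge\Phi$, and $\Phi\ge\sigma$ on $I$. Condition (1) is immediate, and so is (2) when an index is zero. If $1\le x\le y\le z$, then $y<C/2$ and $\bar\sigma_x+\bar\sigma_y\le\Phi(x+y)\le\bar\sigma_{x+y}=1-\bar\sigma_z$.

(b) The tight patterns over the support of $\sigma$ determine $\sigma$ on that support. By (a) they are tight for $\bar\sigma$, so they define a nonempty face of $M_C$. Any vertex of this face has the required property.

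(c) Take the inequalities $\psi(L)\le1$ for tight $L$, and $\psi(L)\le\psi_w$ for $L$ optimal at $w<C/2$. They are valid on $M_C$ and tight at $\bar\sigma$, so they are tight on the smallest face containing $\bar\sigma$. Every $\psi$ in this face therefore equals $\sigma$ on $I$. It then satisfies $\psi_w=\Phi(w)$ for $w<C/2$, so $\psi=\bar\sigma$. □

**Definition 1.** *The number $\mu(C,i)$ is the smallest positive value of $\pi_i$ in an extreme solution.*

By Lemma 1(b), it is also the smallest positive value of size $i$ at a vertex of $D(C,I)$, over all sets $I$ containing $i$.

### 2.3. Known bounds and known solutions

Every maximal solution satisfies the bounds of Caprara et al. (2005):

$$
0\le\pi_i\le1/\lfloor C/i\rfloor .\tag{3}
$$

For an integer $t$ with $C/3<t\le\lceil C/2\rceil$, the *threshold solution* $\tau^t\in M_C$ is

$$
\tau^t_k=\begin{cases}0&\text{if }k<t,\\ 1/2&\text{if }t\le k\le C-t,\\ 1&\text{if }k>C-t.\end{cases}
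$$

The solutions $\pi^0$ and $\pi^1$ of Clautiaux et al. (2011) correspond to the largest and the smallest $t$. The solution $\pi^0$ is extreme, since it is the only point of $M_C$ that vanishes below $C/2$.

## 3. Dual cuts for the large items

The idea is the following. An extreme solution that is not a threshold solution must contain a chain of equations linking its small values to a tight triple. We repack the items of this chain into a few short pieces, which forces such a piece to have a large value.

### 3.1. Characterization of the tight constraints

Fix $\pi\in M_C$. A *step* is a pair of integers $u<w\le C/2$ with

$$
w-u\le u,\qquad \pi_w=\pi_u+\pi_{w-u}.
$$

It *covers* the integers in $(u,w]$. Its *length* $w-u$ is at most $C/4$.

A tight triple $x\le y\le z$ is of one of three kinds. If $x=0$, its equation follows from (1). If $x\ge1$ and $z\ge C/2$, its equation is equivalent under (1) to that of the step $(y,x+y)$. If $z<C/2$, we call the triple *inner*.

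We begin with a classical bin packing argument.

**Lemma 2.** *Let $1\le h\le C$ be real, let $\eta=\pi_{\lfloor h\rfloor}$, and let $L$ be a list of sizes at most $h$. If $|L|\le(k+1)h/2$ for an integer $k\ge1$, then $L$ splits into $k$ possibly empty groups, each of total size at most $h$, and so $\pi(L)\le k\eta$. If $|L|\le h/2$, then $\pi(L)\le\eta/2$.*

*Proof.* Use as few groups as possible, say $n$. Any two groups together exceed $h$, so $n\ge k+1$ would give $|L|>nh/2\ge(k+1)h/2$. For the last claim, two copies of $L$ fit in one group. □

For the next two lemmas, fix a real $h$ with $C/3\le h<C/2$. Let $W\ge\lfloor h\rfloor$ be the largest integer such that every integer in $(h,W]$ is covered by a step. Then $W\le C/2$, and no step covers $W+1$.

**Lemma 3.** *If $\pi$ is extreme and is not a threshold solution, it has a tight triple $x\le y\le z$ with $y\le W$ and $z\le C/2$.*

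*Proof.* If $W=C/2$, take $(0,C/2,C/2)$. Otherwise put $t=W+1$, so that $\tau^t$ is defined and $\tau^t_1=0$. Every step has length less than $t$ and does not cover $t$, so $\tau^t$ satisfies its equation. On an inner triple with $y\ge t$, the values of $\tau^t$ are $0,1/2,1/2$, because $x\le C/3<t$.

If all inner tight triples had $y\ge t$, then $\tau^t$ would satisfy every equation that is tight at $\pi$. This would give $\pi=\tau^t$. □

This is the comparison of tight constraints used by Clautiaux et al. (2011, Lemma 1), except that the threshold is now chosen according to $\pi$.

**Lemma 4.** *For every integer $y$ with $h<y\le W$, there are lists $A$ and $B$ of sizes at most $h$ such that*

$$
\pi_y\le\pi(A)+\pi(B),\qquad |A|\le W,\qquad |B|\le W-h,\qquad |A|+|B|\le y+W-h.
$$

*Proof.* Take an inclusion-minimal family of steps $(u_k,w_k)$, $1\le k\le n$, covering the integers in $(h,y]$. Order it so that both endpoints increase. Then $u_1\le h$ and $y\le w_n\le W$. Coverage and minimality give

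$$
h<u_{k+1}\le w_k<y\quad(k<n),\qquad w_k<u_{k+2}\quad(k<n-1).
$$

Let $A$ consist of $u_1$ and the lengths of the odd-numbered steps. Let $B$ consist of the lengths of the even-numbered steps. Since $\pi_{u_{k+1}}\le\pi_{w_k}$, adding the step equations gives $\pi_y\le\pi_{w_n}\le\pi(A)+\pi(B)$.

The odd steps are disjoint and lie in $(u_1,W]$. The even steps are disjoint and lie in $(h,W]$. This bounds $|A|$ and $|B|$. Finally, the overlaps $[u_{k+1},w_k]$ are disjoint and lie in $(h,y)$, so

$$
|A|+|B|=w_n+\sum_{k<n}(w_k-u_{k+1})\le W+y-h.\qquad\square
$$

### 3.2. Deriving the cuts

**Proposition 1.** *Every extreme solution that is not a threshold solution satisfies*

$$
\pi_{\lfloor C/3\rfloor}\ge\frac16,\qquad \pi_{\lfloor 2C/5\rfloor}\ge\frac29,\qquad \pi_{\lfloor 5C/12\rfloor}\ge\frac14.\tag{4}
$$

*Proof.* Let $h$ be $C/3$, $2C/5$ or $5C/12$, and put $\eta=\pi_{\lfloor h\rfloor}$. Take the triple of Lemma 3. We have $x\le C/3\le h$. Since $z\le C/2$, we also have

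$$
\pi_x+\pi_y\ge1/2.\tag{5}
$$

If $y\le h$, then (5) gives $\eta\ge1/4$. We may thus assume that $y>h$.

Suppose first that $z>W$. Apply Lemma 4 to $y$. The list formed by $A$, $B$ and $x$ has total size at most $x+y+W-h\le C-h$. For $h=C/3$ this bound is $2h$, so Lemma 2 and (5) give $1/2\le3\eta$. For the other two choices it is at most $3h/2$, and we get $1/2\le2\eta$.

Suppose now that $z\le W$. There are three cases, and in each we use $W\le C/2$.

1. Let $h=C/3$. Lemma 4 applied to $z$ gives $|A|\le3h/2$ and $|B|\le h/2$. By Lemma 2, $\pi_y\le\pi_z\le5\eta/2$. Since $\pi_x\le\eta$, we obtain $1\le6\eta$.

2. Let $h=2C/5$. Lemma 4 applied to $z$ gives $|A|+|B|\le C-h=3h/2$, so $\pi_y\le\pi_z\le2\eta$. Moreover $x<C-2h=h/2$, so $\pi_x\le\eta/2$. We obtain $1\le9\eta/2$.

3. Let $h=5C/12$. Lemma 4 applied to $y$ gives $|A|+|B|\le y+C/12\le3h/2$. Split these items into two groups of size at most $h$, and add $x$ to the smaller group. Since $x\le C-2y$ and $y>h$, its size becomes at most
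$$
\frac y2+\frac C{24}+C-2y<\frac{25C}{24}-\frac{3h}2=h.
$$
Thus $\pi_x+\pi_y\le2\eta$, and (5) gives $\eta\ge1/4$. □

To use (4), we record the best threshold solution. Its value,

$$
z_T=\max_{C/3<t\le\lceil C/2\rceil}\ \frac12\Big(\sum_{i\ge t}b_i+\sum_{i>C-t}b_i\Big),
$$

is found by one sweep through the sorted sizes.

**Proposition 2.** *For any instance, let $z_{\rm cut}$ be the dual optimum when each bound of (4) is imposed on all sizes of $I$ that are at least the corresponding index. Then $z_{LP}=\max\{z_T,z_{\rm cut}\}$.*

*Proof.* The linear solution satisfies the cuts, so $z_{\rm cut}$ exists. Both $z_T$ and $z_{\rm cut}$ are values of feasible dual solutions. By Lemma 1(a), $z_{LP}$ is attained by the restriction of an extreme solution. This solution is nondecreasing, and it is a threshold solution or satisfies (4). □

In particular, if $z_{LP}>z_T$, one more item of size at least $\lfloor C/3\rfloor$ raises the linear bound by at least one sixth of a roll.

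For comparison, put all the weight on size $\lfloor C/3\rfloor$ in Proposition 12 of Clautiaux et al. (2011). When all demands are positive, the resulting bound tends to $1/8$, and it is established only under a branching assumption.

### 3.3. The constants are best possible

We give three families of vectors $\sigma$. In each, the equations indicated determine $\sigma$, so $\bar\sigma$ is extreme by Lemma 1(c).

**Family 1.** Let $k\ge4$ and $C/(k+1)<p<C/k$, and set $\sigma_p=1/k$. The pattern with $k$ copies of $p$ is tight. Below $C/2$ we have $\bar\sigma_w=\lfloor w/p\rfloor/k$.

**Family 2.** Let $C/6<p<C/5$ and $q=C-3p$, and set $(\sigma_p,\sigma_q)=(1/6,1/2)$. Then $2p<q<C/2$ and $p+2q>C$. A pattern contains two, one or no copies of $q$, and accordingly at most zero, three or five copies of $p$. So $\sigma$ is feasible. The patterns $\{q,q\}$ and $\{p,p,p,q\}$ are tight. Below $q$ we have $\bar\sigma_w=\lfloor w/p\rfloor/6$.

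**Family 3.** Let $p,q,r$ be positive integers with

$$
q\le2p,\qquad p+q<r\le2q<C/2,\qquad p+2r\le C<q+2r,\tag{6}
$$

and set $(\sigma_p,\sigma_q,\sigma_r)=(1/9,2/9,4/9)$. Note that $p<q<r$. Replacing $\{p,p\}$ by $q$, or $\{q,q\}$ by $r$, preserves the value of a list and does not increase its size. After all such replacements, a list of value greater than $1$ contains $\{q,r,r\}$ or $\{r,r,r\}$, and neither fits in a roll. So $\sigma$ is feasible.

The same replacements show that, below $C/2$, the completion takes the values $1/9$, $2/9$, $3/9$ and $4/9$ starting at $p$, $q$, $p+q$ and $r$ respectively. The lists $\{p,p\}$ and $\{q\}$ are optimal at $2p$. The lists $\{q,q\}$ and $\{r\}$ are optimal at $2q$. The pattern $\{p,r,r\}$ is tight.

**Proposition 3.** *We have*

$$
\mu(C,i)=\begin{cases}
1/6&\text{if }\lfloor C/3\rfloor\le i<2C/5-2,\\
2/9&\text{if }\lfloor 2C/5\rfloor\le i<5C/12-2,\\
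1/4&\text{if }\lfloor 5C/12\rfloor\le i<C/2-2.
\end{cases}
$$

*Proof.* The positive values of a threshold solution are at least $1/2$, so Proposition 1 gives the lower bounds.

In the first and third ranges, put $p=\lfloor i/2\rfloor+1$, so that $p\le i<2p$. In the first range $C/6<p<C/5$, and Family 2 gives $\bar\sigma_i=1/6$. In the third $C/5<p<C/4$, and Family 1 with $k=4$ gives $\bar\sigma_i=1/4$.

The second range is empty unless $C>60$. Put $q=\lceil C/4\rceil-1$, $p=i+1-q$ and $r=i+2$. Then $3q\le2(i+1)$, which means $q\le2p$. Also $p+q<r<5C/12\le C/2-2\le2q<C/2$. Finally,

$$
p+2r=3i+5-q<C,\qquad q+2r>C/4+4C/5>C.
$$

So (6) holds. Since $q\le i<p+q$, Family 3 gives $\bar\sigma_i=2/9$. □

## 4. Bounding the dual values of the small items

Below $C/3$, the smallest positive value decays exponentially with the distance to $C/3$.

**Proposition 4.** *Let $2\le i<C/3$ and $d=C-3i$. Then*

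$$
\frac{9^{-d}}{28}\le\mu(C,i)\le2^{-d/24}.
$$

The size $1$ is an exception. If $\pi$ is extreme and $\pi_1>0$, the linear solution satisfies every equation that is tight at $\pi$, so $\mu(C,1)=1/C$.

### 4.1. The lower bound

A direct determinant estimate gives an exponent proportional to $C$. To replace $C$ by $d$, we reduce the tight system to at most $d$ unknowns.

*Proof of the lower bound.* Let $\pi$ be extreme with $\eta=\pi_i>0$, and put $m=\lfloor C/2\rfloor$. The values $\pi_1,\dots,\pi_m$ are determined by the steps and inner tight triples, together with $\pi_1=0$ and $2\pi_{C/2}=1$ when these apply. All these equations have integer data, and their rows have $\ell_1$-norm at most $3$. Cramer's rule and Hadamard's inequality give $\eta\ge3^{-m}$. If $i<C/4$, then $m\le2d$ and we are done.

Assume now that $i\ge C/4$, so that every step has length at most $i$. Call an integer $j\in(i,m]$ a *break* if no step covers it. For $0\le k\le m$, let $\rho_k$ be the sum of $\pi_j-\pi_{j-1}$ over the breaks $j\le k$.

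Choose a minimal family of steps covering all the covered integers. As in Lemma 4, it splits into two families of disjoint steps. Each has total length at most $C/2\le2i$, so by Lemma 2 its lengths have total value at most $3\eta$. The increments of $\pi$ at covered integers therefore add up to at most $6\eta$, and

$$
0\le\pi_k-\rho_k\le7\eta\qquad(0\le k\le m).\tag{7}
$$

Divide $\{0,\dots,m\}$ into blocks by starting a new block at each break. Then $\rho$ is constant on each block. It is zero on the first block, which contains $0,\dots,i$. Call any other block *active* if it meets $[i+1,i+d]$, and *high* otherwise. There are at most $d$ active blocks.

Let $\psi$ be equal to $0$ on the first block, to $1/2$ on the high blocks, and to an unknown constant on each active block. Require $\psi_x+\psi_y+\psi_z=1$ for every inner tight triple of $\pi$, and $2\psi_{C/2}=1$ if $C$ is even. This is a system $H\xi=\beta$ in at most $d$ unknowns. The rows of $H$ are integral with $\ell_1$-norm at most $3$, and $2\beta$ is integral.

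*The system has no solution.* Any such $\psi$ has $\psi_1=0$ and satisfies all step equations, since the two ends of a step lie in one block and its length lies in the first block. A solution, extended by symmetry, would thus equal $\pi$. But $\psi_i=0<\pi_i$.

*The system has an approximate solution.* Give each active block its value under $\rho$. We claim that $|\psi_k-\pi_k|\le7\eta$ for every index $k$ occurring in the system. Outside the high blocks this is (7). For $k=C/2$ in a high block the error is zero. If an index $k$ of a high block occurs in an inner tight triple $x\le y\le z$, then $z>i+d=C-2i$, and so $x<i$. Hence $k\in\{y,z\}$ and $\pi_y+\pi_z\ge1-\eta$. Both values are at most $1/2$, so $|\pi_k-1/2|\le\eta$. This proves the claim, and each equation has error at most $21\eta$.

Let $r\le d$ be the rank of $H$. Choose $r$ independent rows, and one more row whose equation is inconsistent with them. Cramer's rule gives integer multipliers $\lambda_j$ for these rows with $|\lambda_j|\le3^r$, $\lambda^TH=0$ and $\lambda^T\beta\ne0$. Applying them to the approximate solution yields

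$$
1/2\le|\lambda^T\beta|\le21(d+1)3^d\eta.
$$

Since $d+1\le\frac23\,3^d$ for $d\ge1$, we obtain $\eta\ge9^{-d}/28$. □

### 4.2. The upper bound

We build tight patterns that force a quantity to double every four sizes.

Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$, slope $1$ on $[0,8]$, and slope $2^{k-1}$ on $[4k,4k+4]$ for $k\ge2$. Then $\varphi(p+4)=2\varphi(p)$ for $p\ge4$, and $\varphi(4k)=2^{k+1}$ for $k\ge1$. Put $F(s)=2\varphi(s/2)$, and for integers $s\ge0$ define

$$
f(s)=\begin{cases}F(s+1)&\text{if }s\in\{15,23,31,\dots\},\\ F(s)&\text{otherwise.}\end{cases}
$$

The function $f$ is nondecreasing, and $F(s)\le f(s)\le F(s+1)$. Let $P$ be the set of nonnegative integers other than $7,11,15,19,\dots$

**Lemma 5.** *(a) If $p,q\in P$, then $f(p+q)\le\varphi(p)+\varphi(q)$.*

*(b) If $s,s'\ge2$, then $f(s)+f(s')\le f(s+s')$. Moreover, $f(1)+f(s)\le f(s+2)$ for all $s\ge0$.*

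*Proof.* (a) Convexity suffices unless $p+q=8k-1$ with $k\ge2$. In that case let $p<q$. Since $4k-1\notin P$, we have $p\le4k-2$. By convexity,

$$
\varphi(p)+\varphi(q)\ge\varphi(4k-2)+\varphi(4k+1)=2\varphi(4k)=f(8k-1).
$$

(b) Let $2\le s\le s'$. If $s'\le14$, we use the superadditivity of $F$, which is convex and vanishes at $0$. If $s\le14<s'$, the slope of $F$ beyond $16$ is at least $2$, so

$$
F(s+s')-F(s'+1)\ge2(s-1)\ge s=f(s).
$$

If $s\ge15$, then $F(s+s')\ge F(s'+9)=2F(s'+1)\ge f(s)+f(s')$. The last claim follows from $1+F(s+1)\le F(s+2)$. □

*Proof of the upper bound.* If $d<24$, the linear solution suffices. Otherwise put $K=\lfloor d/24\rfloor$. Choose $s_0\in\{1,2\}$ so that $x_0=i-s_0$ has the parity of $C$, and put $y_0=(C-x_0)/2$. Then $y_0-C/3>d/6\ge4K$. For a small $\varepsilon>0$, define

$$
\begin{aligned}
\sigma_{y_0-p}&=\tfrac12-\varepsilon\varphi(p)&&(p\in P,\ p\le4K),\\
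\sigma_{x_0+s}&=\varepsilon f(s)&&(s_0\le s\le8K).
\end{aligned}
$$

The sizes of the first kind, called *long*, lie in $(C/3,C/2]$. Those of the second kind, called *short*, lie in $[i,C/3)$, because $x_0+8K=C-2(y_0-4K)$.

We first check feasibility. A pattern with at most one long item has value less than $1$ when $\varepsilon$ is small enough. Any other pattern has exactly two long items $y_0-p$ and $y_0-q$, which leave a space of $x_0+p+q$. Since $x_0\ge1$ when $s_0=1$, Lemma 5(b) gives

$$
f(s)+f(s')\le f(s+s'+x_0)\qquad(s,s'\ge s_0).
$$

Merging the short items one at a time, we see that their total value is at most $\varepsilon f(p+q)$. By Lemma 5(a), the pattern has value at most $1$.

The tight patterns of $\sigma$ define a face of $M_C$ containing $\bar\sigma$. Since $\bar\sigma_i>0$, this face has a vertex $\pi$ with $\pi_i>0$. Put $\delta_p=1/2-\pi_{y_0-p}$. The pattern $\{y_0,y_0\}$ gives $\delta_0=0$. Whenever $s\le p+q$ and $f(s)=\varphi(p)+\varphi(q)$, the pattern $\{x_0+s,y_0-p,y_0-q\}$ gives $\pi_{x_0+s}=\delta_p+\delta_q$. Comparing two such patterns with the same $s$, we obtain the following equations, as long as their indices are at most $4K$:

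$$
\begin{aligned}
2\delta_p&=\delta_{p-1}+\delta_{p+1}&&(s=2p;\ \ p=1,2,3,4\text{ or }p=5,9,13,\dots),\\
2\delta_{4k+2}&=\delta_{4k}+\delta_{4k+4}&&(s=8k+4;\ \ k\ge1),\\
2\delta_{4k}&=\delta_{4k-2}+\delta_{4k+1}&&(s=8k-1;\ \ k\ge2).
\end{aligned}
$$

Each $p\in P$ with $2\le p\le4K$ is the largest index of one of these equations, and $\varphi$ satisfies all of them. By induction, $\delta_p=\delta_1\varphi(p)$. In particular $2^{K+1}\delta_1=\delta_{4K}\le1/2$. Therefore

$$
0<\pi_i=\delta_0+\delta_{s_0}=s_0\delta_1\le2^{-K-1}\le2^{-d/24}.\qquad\square
$$

## 5. The set of all dual values

Proposition 1 exhibits an interval of forbidden values. We now show that, for relative sizes in $(0,1/2)$ and up to closure, it and the bounds (3) are the only restrictions on a single variable.

Let $\Gamma$ be the closure of the set of points $(i/C,\pi_i)$, taken over all $C$, all $i$ and all extreme solutions $\pi\in M_C$. Let $\ell(\alpha)$ be equal to $0$, $1/6$, $2/9$ and $1/4$ on $(0,\frac13]$, $(\frac13,\frac25]$, $(\frac25,\frac5{12}]$ and $(\frac5{12},\frac12)$ respectively.

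**Proposition 5.** *For $0<\alpha<1/2$, the point $(\alpha,\nu)$ belongs to $\Gamma$ if and only if*

$$
\nu=0\qquad\text{or}\qquad \ell(\alpha)\le\nu\le\frac1{\lceil1/\alpha\rceil-1}.
$$

To produce intermediate values, we adapt the interpolation argument of Gomory and Johnson (1972). A *ramp* of $\pi$ is a triple of positive integers $(x,y,z)$ with sum $C+1$ such that $(x-1,y,z)$, $(x,y-1,z)$ and $(x,y,z-1)$ are all tight.

**Lemma 6.** *Let $(x,y,z)$ be a ramp of an extreme solution $\pi$. For each $k\in\{x,y,z,x+y\}$, the segment joining $((k-1)/C,\pi_{k-1})$ to $(k/C,\pi_k)$ lies in $\Gamma$.*

*Proof.* Let $g$ be the piecewise linear interpolation of $\pi$ on $[0,C]$. The lines on which a coordinate is an integer divide the simplex $t_1+t_2+t_3=C$, $t\ge0$, into triangles with integer corners. The function $g(t_1)+g(t_2)+g(t_3)$ is affine on each triangle. It is therefore at most $1$ everywhere, and equal to $1$ on the triangle given by the ramp.

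For any integer $N\ge1$, the vector $(g(j/N))_{0\le j\le NC}$ thus belongs to $M_{NC}$. Let $\psi$ be a vertex of the smallest face containing it. The vector $(\psi_{Nk})_k$ satisfies every equation that is tight at $\pi$, so it equals $\pi$. Moreover,

$$
\psi_{Nx-j_1}+\psi_{Ny-j_2}+\psi_{Nz-j_3}=1\qquad(j_1,j_2,j_3\ge0,\ j_1+j_2+j_3=N).
$$

Comparing $(j+1,0,N-j-1)$ with $(j,1,N-j-1)$ gives

$$
\psi_{Nx-j}-\psi_{Nx-j-1}=\psi_{Ny}-\psi_{Ny-1}\qquad(0\le j<N).
$$

So $\psi$ is affine between $N(x-1)$ and $Nx$. As $N$ is arbitrary, the claim holds for $k=x$, and likewise for $y$ and $z$. It holds for $x+y=C+1-z$ by the symmetry of $\psi$. □

We need two more families, again extreme by Lemma 1(c).

**Family 4.** Let $(C+1)/3<q<2C/5$ and $p=C+1-2q$, and set $(\sigma_p,\sigma_q)=(1/4,1/2)$. Then $p<q<2p$. After replacing pairs $\{p,p\}$ by $q$, a list of value greater than $1$ contains $\{p,q,q\}$ or $\{q,q,q\}$, and neither fits. The patterns $\{q,q\}$ and $\{p,p,q\}$ are tight. The triple $(p,q,q)$ is a ramp, because $\bar\sigma_{p-1}=0$ and $\bar\sigma_{q-1}=1/4$.

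**Family 5.** Let $C/4+1<p\le C/3$ and $q=C+1-2p$, so that $p<q<C/2-1$. Give the sizes $p-1,\ p,\ q,\ q+1$ the values $1/4,\ 1/3,\ 5/12,\ 1/2$. A pattern has at most three items. If it has three, at most one of them has size $q$ or $q+1$, since $2q+p-1>C$. The other two have total size at most $2p-1$ beside $q$, and at most $2p-2$ beside $q+1$. So $\sigma$ is feasible. It is determined by the tight patterns

$$
\{p,p,p\},\qquad\{q+1,q+1\},\qquad\{p-1,p-1,q+1\},\qquad\{p-1,p,q\}.
$$

The triple $(p,p,q)$ is a ramp, because $\bar\sigma_{q-1}\ge\bar\sigma_p=1/3$.

*Proof of Proposition 5.* Necessity follows from (3) and Proposition 1 by passing to the limit. The value $0$ is given by $\pi^0$.

For the other values, apply Lemma 6 to the ramps in Table 1. Those of Families 1–3 are read off from the completions in Section 3.3. In each row, as $C$ grows, the indicated size divided by $C$ can approach any $\alpha$ in the given range. For Family 3, use the parameters in the proof of Proposition 3, where $p+q=i+1$. The segments of Lemma 6 then converge to the vertical segment in the last column.

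| Family | Ramp | Size | Range of $\alpha$ | Values $\nu$ |
|---|---|---|---|---|
| 1, $k\ge4$ | $(p,p,C+1-2p)$ | $p$ | $(\frac1{k+1},\frac1k)$ | $[0,\frac1k]$ |
| 4 | $(p,q,q)$ | $p$ | $(\frac14,\frac13)$ | $[0,\frac14]$ |
| 5 | $(p,p,q)$ | $p$ | $(\frac14,\frac13)$ | $[\frac14,\frac13]$ |
| 2 | $(p,p,C+1-2p)$ | $2p$ | $(\frac13,\frac25)$ | $[\frac16,\frac13]$ |
| 4 | $(p,q,q)$ | $q$ | $(\frac13,\frac25)$ | $[\frac14,\frac12]$ |
| 3 | $(p,q,C+1-p-q)$ | $p+q$ | $(\frac25,\frac5{12})$ | $[\frac29,\frac13]$ |
| 1, $k=4$ | $(p,p,C+1-2p)$ | $2p$ | $(\frac25,\frac12)$ | $[\frac14,\frac12]$ |

*Table 1: Segments contained in $\Gamma$*

These rows cover the stated region except at the endpoints of the ranges of $\alpha$. The endpoints follow because $\Gamma$ is closed. □

## 6. Conclusion

For an extreme dual solution, the strength of the condition $\pi_i>0$ depends on which side of $C/3$ the item lies. From $\lfloor C/3\rfloor$ on, it implies a constant lower bound, and the resulting cuts exclude no extreme solution other than the threshold solutions. For $2\le i<C/3$, the best bound is exponentially small in $C-3i$. Thus, for items of a fixed relative size below $1/3$, no tolerance independent of $C$ can replace the strict inequality without losing extreme solutions.

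We have not measured the effect of the cuts on computing times. The exact exponential rate in Proposition 4 also remains open, as do the exact values of $\mu(C,i)$ for the at most six sizes in $[\lfloor C/3\rfloor,C/2)$ not covered by Proposition 3.
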